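# Query-Optimal Learning of Residual NFA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NL\* infers the canonical residual finite-state automaton (RFSA) of a regular language with $O(n^2)$ equivalence and $O(m|\Sigma|n^3)$ membership queries, where $n$ is the size of the minimal DFA and $m$ bounds the counterexample length. Neither this bound nor its later improvements decreases when the RFSA has only $k\ll n$ states. We give a randomized learner that needs $O(|\Sigma|k^2/\log k)$ equivalence and $O(|\Sigma|k^2n/\log k)$ membership queries, with canonical RFSA of fewer than $2n$ states as hypotheses. If $n$ is known, $\log k$ becomes $\log n$. Both bounds are then optimal up to constant factors for such hypotheses whenever $C\log n\le k\le\sqrt{n/|\Sigma|}$, for a constant $C$. A variant runs in polynomial time with a SAT oracle. Under a standard cryptographic assumption, no polynomial-time learner without an oracle achieves these bounds.

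## 1 Introduction

Verification tools use automata learning to obtain models of black-box components and assumptions for compositional proofs. The usual setting is that of Angluin's L\* algorithm [2], in which a regular language is identified from *membership* and *equivalence queries*. A query may require running or model checking a system, so the number of queries is the main measure of cost.

L\* produces a deterministic automaton (DFA), which can be exponentially larger than a non-deterministic one (NFA). Bollig, Habermehl, Kern, and Leucker [7] therefore designed NL\*, which learns the *canonical residual finite-state automaton* of Denis et al. [11]. They observed that NL\* saves queries in experiments. Their main theorem, however, is stated in terms of the size $n$ of the minimal DFA, and the size $k$ of the learned automaton plays no part in it.

The same holds for later work. Chubachi et al. [10] lowered the membership bound of NL\*. The best bound we know of comes from learning the minimal DFA with the algorithm of Rivest and Schapire [20] and converting it afterwards. Kasprzik [15] discusses such two-step learners. Ferreira et al. [12] learn minimal NFA with an SMT solver and prove termination from the finiteness of the search space.

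Another line of work counts queries without limiting computation. The *halving algorithm* [3] identifies a $k$-state NFA with $O(|\Sigma|k^2)$ equivalence queries, but its hypotheses are majorities of exponentially many automata. Hegedüs [14] and Hellerstein et al. [16] keep hypotheses small by refuting complicated majorities with *certificates*. Chase and Freitag [9] apply this method to regular languages. Their certificates contain $n(n+1)$ words, so a single halving step may already cost a quadratic number of queries.

In this paper, we present MajL\*, a halving algorithm that checks only a random part of each certificate, at an amortized cost of $O(n)$ queries. It needs to know neither $n$ nor $k$. Table 1 shows its bounds (Theorem 1).

| | Equivalence queries | Membership queries |
|---|---|---|
| NL\* [7] | $O(n^2)$ | $O(m\lvert\Sigma\rvert n^3)$ |
| Chubachi et al. [10] | $O(n^2)$ | $O(\lvert\Sigma\rvert n^3+n^3\log m)$ |
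| via the DFA [20] | $n$ | $O(\lvert\Sigma\rvert n^2+n\log m)$ |
| MajL\* | $O(\lvert\Sigma\rvert\min\{n,k^2/\log k\})$ | $O(\lvert\Sigma\rvert n\min\{n,k^2/\log k\})$ |
| MajL\*, $n$ known | $O(\lvert\Sigma\rvert\min\{n,k^2/\log n\})$ | $O(\lvert\Sigma\rvert n\min\{n,k^2/\log n\})$ |

Table 1. Queries needed to learn the canonical RFSA

For a fixed alphabet, our bounds are never asymptotically worse than the earlier ones. If the RFSA is exponentially more succinct than the DFA, the number of equivalence queries drops from $n$ to $\mathrm{polylog}\,n$, and that of membership queries from $n^2$ to $n\,\mathrm{polylog}\,n$.

We also show that the last line of Table 1 is optimal for $C\log n\le k\le\sqrt{n/|\Sigma|}$. For equivalence queries, this holds for all learners that ask polynomially many membership queries (Theorem 2). For the total number of queries, it holds for all learners whose hypotheses are RFSA with $O(n)$ states (Theorem 3). Even arbitrary NFA of polynomial size do not remove the almost linear dependence on $n$ (Theorem 4).

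The saving has a computational price: unlike NL\*, our learner does not run in polynomial time. A variant does so with a SAT oracle (Theorem 5), and some such help is necessary under a standard cryptographic assumption (Theorem 6).

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet and logarithms are binary. Hidden constants do not depend on $\Sigma$.

### 2.1 Residual Finite-State Automata

An NFA $\mathcal A$ may have several initial states. We write $L(\mathcal A)$ for its language and $L_q$ for the language accepted from state $q$.

**Definition 1 (Residuals and Primes).** A *residual* of $L\subseteq\Sigma^*$ is a language $u^{-1}L=\{v\mid uv\in L\}$. It is *prime* if it is not the union of the residuals strictly contained in it.

Thus $\emptyset$ is not prime. In [7] it is kept as a state, which changes sizes by at most one. The minimal DFA of $L$ has one state per residual. Every residual of $L(\mathcal A)$ is a union of languages $L_q$, so a language with a $k$-state NFA has at most $2^k$ residuals.

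**Definition 2 (RFSA [11]).** An NFA $\mathcal A$ is an *RFSA* if every $L_q$ is a residual of $L(\mathcal A)$. The states of the *canonical RFSA* $\mathcal R(L)$ are the prime residuals of $L$. A state $R$ is initial if $R\subseteq L$, it is final if $\epsilon\in R$, and it has an $a$-transition to $R'$ if $R'\subseteq a^{-1}R$.

The automaton $\mathcal R(L)$ accepts $L$, and its state $R$ accepts $R$ [11]. In any RFSA, a prime residual is a union of state languages that are themselves residuals, so it equals one of them. Hence every RFSA for $L$ has at least as many states as $\mathcal R(L)$.

### 2.2 Learning with Queries

A learner has to identify a regular language $L$. A *membership query* asks whether a word belongs to $L$. An *equivalence query* submits an automaton $\mathcal H$, the *hypothesis*. The teacher answers *yes* if $L(\mathcal H)=L$, and otherwise returns a *counterexample*, that is, a word on which the two languages differ. Counterexamples may depend on the whole history, but not on future coin tosses of the learner. We let $m\ge2$ bound their length.

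## 3 Learning by Majority Vote

### 3.1 From Candidates to Hypotheses

The learner maintains a set of automata that might accept $L$.

**Definition 3 (Candidates).** For $s\ge1$, let $i$ and $j$ be the largest integers with $i^2\le s$ and $j\log(2j)\le s$. The set $\mathcal C_s$ consists of all NFA with states $1,\dots,i$ and all DFA with states $1,\dots,j$ and initial state $1$.

**Lemma 1.** *We have $\log|\mathcal C_s|\le4|\Sigma|s$. If $L$ has a $k$-state NFA and at most $n$ residuals, and $s\ge\min\{k^2,n\log(2n)\}$, then some member of $\mathcal C_s$ accepts $L$.*

*Proof:* There are $2^{|\Sigma|i^2+2i}\le2^{3|\Sigma|s}$ such NFA and $j^{|\Sigma|j}2^j\le2^{|\Sigma|s}$ such DFA. Smaller automata can be padded with unreachable states. □

**Definition 4 (Majority).** Let $V$ be a finite nonempty set of automata, and let $\theta>2$. A word splits $V$ into the automata that accept it and those that reject it. Its *minority* is the size of the smaller part. We call $V$ *$\theta$-settled* if every word has minority at most $|V|/\theta$. The regular language $\mathit{Maj}(V)$ consists of the words accepted by more than half of $V$.

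If $V$ is $\theta$-settled, any word that $\mathit{Maj}(V)$ misclassifies eliminates all but $|V|/\theta$ candidates. The majority may have too many residuals to serve as a hypothesis. In that case, membership queries find a misclassified word cheaply.

**Definition 5 (Pair Test).** Let $M$ be a language, and let $U$ be a set of at least two words whose residuals $u^{-1}M$ are pairwise distinct. A *pair test* on $(M,U)$ draws distinct $u,u'\in U$ uniformly at random. It takes a word $v$ such that exactly one of $uv,u'v$ is in $M$, and asks membership queries for both. The test *refutes* $M$ if an answer disagrees with $M$.

**Lemma 2.** *If $L$ has at most $n$ residuals and $|U|\ge3n/2$, then a pair test refutes $M$ with probability at least $1/(3n)$.*

*Proof:* Draw $u,u'\in U$ independently. By the Cauchy–Schwarz inequality, $u^{-1}L=u'^{-1}L$ holds with probability at least $1/n$. It holds together with $u\ne u'$ with probability at least $1/n-1/|U|\ge1/(3n)$. Conditioning on $u\neq u'$ only increases this probability. For such a pair, the two answers are equal, so one of them disagrees with $M$. □

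### 3.2 The Algorithm

Table 2 shows MajL\*. Whenever the learner receives a membership answer or a counterexample, it deletes from $V$ the automata that misclassify the word. The parameter $b$ is $1$ by default and may be set to $n$ if $n$ is known.

```
MajL*(Σ, b):
 1  s := 1;  V := C_1;  cnt := 0
 2  for t = 1, 2, ... do                          /* round t */
 3      if V is empty then s := 2s;  V := C_s
 4      θ := 4·sqrt(b + t/|Σ|)
 5      while V is not θ-settled do
 6          query a word whose minority exceeds |V|/θ
 7      M := Maj(V);  U := {ε}
 8      while some ua (u in U, a in Σ) has a residual in M
              that no word of U has do
 9          add ua to U
10          while cnt < 72·|U|·t do
11              cnt := cnt + 1;  perform a pair test on (M, U)
12              if it refutes M then go to the next round
13      ask an equivalence query for R(M);  if yes, return R(M)
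```

Table 2. The algorithm MajL\*

The counter $\mathit{cnt}$ is never reset. The learner thus allows itself a hypothesis of size $r$ only when it has performed $72r$ tests per round *on average*. This rule replaces knowledge of $n$.

For the rest of this section, let $k,n\ge2$ with $n\le2^k$, and let $1\le b\le n$. Assume that $L$ has at most $n$ residuals and an NFA with at most $k$ states. Put
$$s^*=\min\{k^2,\;n\log(2n)\},\qquad E=\frac{|\Sigma|\,s^*}{\log(b+s^*)}.$$

**Lemma 3.** *MajL\* stops after $O(E)$ rounds and executes line 6 at most $O(nE)$ times.*

*Proof:* Each round is finite, since line 6 shrinks $V$ and $M$ is regular. By Lemma 1, $V$ never becomes empty once $s\ge s^*$. So $s$ takes at most $\log s^*+2$ values, whose sum is below $4s^*$. Over all steps that leave $V$ nonempty, $\log|V|$ therefore decreases by at most $16|\Sigma|s^*$ in total.

For each value of $s$, at most one round ends with $V=\emptyset$. Call the other unsuccessful rounds *ordinary*. An ordinary round finds a word that $M$ misclassifies, so it decreases $\log|V|$ by at least $\log\theta$.

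Suppose that $y|\Sigma|$ ordinary rounds have occurred. At least half of them have $t\ge y|\Sigma|/2$, and hence $\theta\ge2\sqrt{b+y}$. It follows that $y\log(b+y)\le64s^*$. Thus either $y\le\sqrt{s^*}$ or
$$y\le\frac{64s^*}{\log(b+\sqrt{s^*})}\le\frac{128s^*}{\log(b+s^*)}.$$
From $b\le n\le2^k$ we get $\log(b+s^*)=O(\sqrt{s^*})$. So $|\Sigma|\sqrt{s^*}$ and $\log s^*+2$ are also $O(E)$, which bounds the number of rounds.

Line 6 leaves $V$ nonempty and multiplies $|V|$ by at most $1-1/\theta$. Since $t=O(|\Sigma|s^*)$, we have $\theta=O(\sqrt{b+s^*})$. The line is therefore executed $O(|\Sigma|s^*\sqrt{b+s^*})$ times. This is $O(nE)$ because $b+s^*\le2n\log(2n)$. □

**Lemma 4.** *With probability at least $0.995$, we have $\mathit{cnt}<144nt$ throughout every round $t$, and $|U|<2n$ whenever the loop in line 10 ends without a refutation.*

*Proof:* Call a test *large* if $|U|\ge3n/2$, and *small* otherwise. After a small test in one of the first $t$ rounds, $\mathit{cnt}\le72|U|t<108nt$. So these rounds contain fewer than $108nt$ small tests.

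Let $Y_i=0$ if the $i$-th large test takes place and does not refute $M$, and let $Y_i=1$ otherwise. By Lemma 2, the expectation of $2^{-Y_i}$ given $Y_1,\dots,Y_{i-1}$ is at most $1-1/(6n)$. Every refutation ends a round. Hence, if the first $t$ rounds contain $36nt$ large tests, then $Y_1+\dots+Y_{36nt}\le t$. By Markov's inequality, this has probability at most
$$2^t\Bigl(1-\frac1{6n}\Bigr)^{36nt}\le(2e^{-6})^t.$$
The sum over all $t\ge1$ is below $0.005$, which proves the first claim. The second follows from $72|U|t\le\mathit{cnt}<144nt$. □

We can now state the main result. It applies in particular when $k$ is the size of $\mathcal R(L)$, but the size of any NFA for $L$ may be used.

**Theorem 1.** *Let $k,n\ge2$ with $n\le 2^k$, and let $L\subseteq\Sigma^*$ have at most $n$ residuals and an NFA with at most $k$ states. Then MajL\* returns $\mathcal R(L)$ after $O(E)$ equivalence queries, where*
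$$E=\begin{cases}O(|\Sigma|\min\{n,\;k^2/\log k\})&\text{for } b=1,\\ O(|\Sigma|\min\{n,\;k^2/\log n\})&\text{for } b=n.\end{cases}$$
*All hypotheses are canonical RFSA. With probability at least $0.99$, they all have fewer than $2n$ states, and $O(nE)$ membership queries are asked.*

*Proof:* By Lemma 3, the algorithm stops after $O(E)$ equivalence queries. It stops only when $M=L$.

In line 13, the residuals $u^{-1}M$ with $u\in U$ include $M$ and are closed under taking residuals by letters. So they are all residuals of $M$, and $\mathcal R(M)$ has at most $|U|$ states. In the event of Lemma 4, this is less than $2n$, and there are $O(nE)$ pair tests. Lemma 3 bounds the remaining membership queries.

The estimates for $E$ follow from its definition, using for $b=1$ that $s/\log(1+s)$ is increasing. □

*Remark 1.* The running example of [7] is $\Sigma^*a\Sigma^j$ over two letters, with $k=j+2$ and $n=2^{j+1}$. For every language with these parameters, MajL\* asks $O(j^2/\log j)$ equivalence and $O(2^jj^2/\log j)$ membership queries. The bounds for NL\* are $O(4^j)$ and $O(m8^j)$.

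## 4 Lower Bounds

We now assume $\{0,1\}\subseteq\Sigma$ and $n\ge2$. Let $\mathcal L(k,n)$ be the class of languages with at most $n$ residuals, of which at most $k$ are prime. Learners may be randomized, may know $k$ and $n$, and have unlimited computing power.

**Definition 6 (Budget).** A *budget* limits the numbers of queries and possibly the form of the hypotheses. A learner *meets* it on a class if, for every language of the class and every teacher, it receives *yes* within the budget with probability at least $2/3$. An answering strategy *defeats* the learner on $K$ in a given run if, until the learner stops or exceeds the budget, it gives only correct membership answers and correct counterexamples for $K$.

### 4.1 From NFA to RFSA

An NFA becomes residual when each state receives its own access word, called an *anchor* in [17]. We hide these words behind a password, a device that goes back to [1]. The *spread* of an NFA $\mathcal A$ is the number of languages that are residuals of $L(\mathcal A)$ or of some $L_q$.

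**Lemma 5.** *Consider a budget of at most $B\ge1$ queries, and put $\lambda=\lceil\log B\rceil+3$. Let $K$ be a random language that always has an NFA with at most $\kappa$ states and spread at most $\nu$. If some strategy defeats a learner on $K$ with probability at least $1/2$, then the learner does not meet the budget on $\mathcal L(2\kappa+\lambda,\;\nu+\kappa+\lambda)$.*

*Proof:* Number the states $q_1,q_2,\dots$. For $p\in\{0,1\}^\lambda$, let $\pi_i=p0^{i-1}1$. Define $K_p$ by letting $\pi_iv\in K_p$ iff $v\in L_{q_i}$, and by letting $K_p$ agree with $K$ on all other words.

At most $\kappa+\lambda$ words are proper prefixes of some $\pi_i$. For any other word $w$, the language $w^{-1}K_p$ is a residual of $K$ or of some $L_q$. It is thus a union of languages $L_{q_i}=\pi_i^{-1}K_p$, and it equals one of them if it is prime. So $K_p$ lies in the stated class.

Choose $p$ uniformly and independently of the run. The strategy classifies at most $B$ words, and with probability at least $7/8$ none of them begins with $p$. So it defeats the learner on $K_p$ with probability at least $7/16>1/3$. Fix $K$, $p$, and the coins of the strategy so that this bound still holds. A teacher for $K_p$ can follow the strategy as long as it supplies correct answers, and give arbitrary correct answers afterwards. □

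The next two subsections store a large table in the transitions of a small NFA. The idea of splitting the address into two parts is familiar from NFA for finite languages [13].

**Definition 7 (Lookup Automaton).** Let $\Gamma=\{0,1\}^\alpha\,\Sigma\,\{0,1\}^\beta$. Its $T=|\Sigma|2^{\alpha+\beta}$ elements are called *cells*. For $\gamma:\Gamma\to\{0,1\}^g$, the *lookup automaton* has two kinds of states.

- The *prefix states* $u\in\{0,1\}^{\le\alpha}$ store the input read so far, and $\epsilon$ is initial. If $|u|=\alpha$, a letter $\sigma$ leads from $u$ to all states $(v,j,\gamma(u\sigma v)_j)$ with $v\in\{0,1\}^\beta$ and $1\le j\le g$.
- The states $(v,j,d)$, with $|v|\le\beta$ and $d\in\{0,1\}$, verify the guess: the letter $a$ leads from $(av,j,d)$ to $(v,j,d)$.

There are $O(2^\alpha+g2^\beta)$ states. Reading a cell $x$ leads exactly to the states $(\epsilon,j,\gamma(x)_j)$.

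Our languages will contain every word outside a *format* $\Gamma\,\Sigma_1\cdots\Sigma_\ell$, where $\Sigma_i\subseteq\Sigma$. To accept these words, we add a DFA for them with $\alpha+\beta+\ell+3$ states. Each prefix state $u$ also receives the transitions and the acceptance status of the DFA state reached by $u$. Then $L_u$ is the residual of the whole language by $u$.

### 4.2 Equivalence Queries

As in the lower bounds for DFA of Balcázar et al. [5], the target contains many secrets that membership queries are unlikely to find.

**Lemma 6.** *Let $X$ be a set of $T$ words of equal length, let $\gamma:X\to\{0,1\}^g$ be uniformly random, and let $K=\Sigma^*\setminus\{x\gamma(x)\mid x\in X\}$. Suppose that the budget allows $B$ queries, at most $T/8$ of them equivalence queries, and that $2^g\ge12(B+T)$. Then some strategy defeats every learner on $K$ with probability at least $3/4$.*

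*Proof:* The strategy *opens* the elements of $X$ one after another. It answers a membership query negatively iff the word is $x\gamma(x)$ for an open $x$. Given $\mathcal H$, it opens the next $x$ and draws $y\in\{0,1\}^g$ uniformly. If $\mathcal H$ accepts $x\gamma(x)$, it returns this word. Otherwise, if $\mathcal H$ rejects $xy$, it returns $xy$. Otherwise it tries again with the next element.

The values of $\gamma$ on unopened elements are independent of the history. If $\mathcal H$ accepts a fraction $f$ of $x\{0,1\}^g$, the attempt therefore fails with probability $(1-f)f\le1/4$. The expected number of attempts is at most $(4/3)(T/8)=T/6$, so $X$ is exhausted with probability at most $1/6$.

An answer is wrong only if $y=\gamma(x)$, or if a membership query hits $x\gamma(x)$ for an unopened $x$. This has probability at most $(B+T)2^{-g}\le1/12$. □

**Theorem 2.** *For every $D\ge1$ there are $c,C>0$ such that the following holds if $C\log n\le k$ and $|\Sigma|k^2\le n$. No learner meets, on $\mathcal L(k,n)$, a budget of $n^D$ membership queries and $c|\Sigma|k^2/\log n$ equivalence queries, whatever its hypotheses are.*

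*Proof:* Let $\eta>0$ be a small absolute constant, and let $C$ be large in terms of $\eta$ and $D$. Put $g=\lceil D\log n\rceil+6$ and $B=2n^D$. Choose $\alpha,\beta$ maximal with $2^\alpha\le\eta k$ and $2^\beta\le\eta k/g$. Then
$$\eta^2|\Sigma|k^2/(4g)\le T\le\eta^2n/g.$$
For small $c$, Lemma 6 applies with $X=\Gamma$.

To accept $K$, take the lookup automaton with format $\Gamma\{0,1\}^g$. From $(\epsilon,j,d)$, it skips $j-1$ letters by counting $j$ down. It then enters an accepting sink if the next letter differs from $d$. This NFA has $\kappa=O(\eta k+g)$ states.

The complement of $K$ consists of $T$ words of length $O(g)$, so $K$ has $O(Tg)$ residuals. These include the residuals of the languages of the prefix states. From all other states, the automaton is deterministic. The spread is thus $O(\eta^2n+\kappa)$. Since $\lambda=O(g)$ and $k\le\sqrt n$, the class in Lemma 5 is contained in $\mathcal L(k,n)$ by the choice of $\eta$ and $C$. □

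### 4.3 The Total Number of Queries

We next construct a language that has few residuals only because a hidden hash function has many collisions. Until the learner has found many of them, the teacher can refute small RFSA while revealing almost nothing.

Fix integers $0\le r\le g$ and $P\ge1$. A *point* is a pair $(x,z)\in\Gamma\times\{0,1\}^r$. There are $N=T2^r$ points, and we put $G=2^g$. Write $\langle z\rangle=0z_10z_2\cdots0z_r1$. For points $\xi=(u\sigma v,z)$ and $\xi'=(u'\sigma'v',z')$, let
$$w(\xi,\xi')=u\sigma v\,\langle z\rangle\,0^P\,\langle z'\rangle\,v'\sigma'u'.$$
These words constitute a format. For an equivalence relation $\sim$ on points, let
$$K_\sim=\Sigma^*\setminus\{w(\xi,\xi')\mid\xi\sim\xi'\}.$$

**Lemma 7.** *If $\sim$ has $J$ classes, then $K_\sim$ has at least $JP$ prime residuals.*

*Proof:* The complement of any residual consists of words of one length. Let $Y$ be the class of $(x,z)$, and let $1\le i\le P$. The residual by $x\langle z\rangle0^i$ has the complement
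$$\{0^{P-i}\langle z'\rangle v'\sigma'u'\mid(u'\sigma'v',z')\in Y\}.$$
For fixed $i$, these $J$ sets are nonempty and pairwise disjoint, and no other complement of a residual contains words of their length. So none of the $JP$ residuals strictly contains a residual. As they are nonempty, they are prime. □

For $\gamma:\Gamma\to\{0,1\}^g$, define $h(x,z)=\gamma(x)\oplus z0^{g-r}$. Let $K_\gamma$ be the language $K_\sim$ for the relation $h(\xi)=h(\xi')$.

**Lemma 8.** *The language $K_\gamma$ has an NFA with $\kappa=O(2^\alpha+g2^\beta+gP)$ states and spread $O(N+GP+(\alpha+\beta+g)T+\kappa)$.*

*Proof:* We extend the lookup automaton and accept the words outside the format as before. After the first cell, the automaton holds $j$ and $d=\gamma(x)_j$.

It reads $\langle z\rangle$ as follows, computing indices modulo $g$. On a pair $0a$, it replaces $d$ by $d\oplus a$ if the index is $1$, and in any case it decrements the index. On the closing $1$, it adds $r$ to the index. This restores $j$ and adds the $j$-th bit of $z0^{g-r}$ to $d$. It then skips $0^P$ and treats $\langle z'\rangle$ in the same way. This part is deterministic and has $O(gP)$ states.

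Next it stores $v'$ along with $j$ and $d$. On $\sigma'$, it guesses some $u'$ with $\gamma(u'\sigma'v')_j\ne d$, and it checks that the remaining input is $u'$. This takes $O(g2^\beta+2^\alpha)$ states. The word $w(\xi,\xi')$ is accepted iff $h(\xi)_j\ne h(\xi')_j$ for some $j$, as required.

The residuals of $K_\gamma$ other than $\Sigma^*$ come from prefixes of rejected words. There are four kinds of such prefixes.

1. The prefixes of the words $x\langle z\rangle$ number $O(N)$.
2. The residual by $x\langle z\rangle0^i$, with $1\le i\le P$, depends only on $h(x,z)$ and $i$. This gives at most $GP$ residuals.
3. Suppose that the prefix ends in $\langle z'\rangle$, after $i$ bits of $z'$. The residual depends only on the position and on $h(x,z)\oplus z'_1\cdots z'_i0^{g-i}$. This vector equals $\gamma(x')\oplus0^iz'_{i+1}\cdots z'_r0^{g-r}$, so it takes at most $T2^{r-i}$ values. There are two positions for each $i$, which gives at most $4N$ residuals.
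4. If the prefix ends in $v'\sigma'u'$, the residual is determined by the position and the cell $x'$. This gives at most $(\alpha+\beta+1)T$ residuals.

This count also covers the prefix states. From any other state, the only non-deterministic step is the guess of $u'$. A residual of its language is therefore empty, or a state language, or determined by $(v',j,d)$, by $\sigma'$, and by at most $\alpha$ further bits. There are at most $2g2^\beta\cdot|\Sigma|\cdot2^{\alpha+1}=4gT$ residuals of the last kind. □

**Lemma 9.** *Let $G\ge12$, and let $\gamma$ be uniformly random. Suppose that the budget allows $B\le GT/24$ queries, and only RFSA with at most $NP/2$ states as hypotheses. Then some strategy defeats every learner on $K_\gamma$ with probability at least $1/2$.*

*Proof:* The strategy maintains a forest on the cells, initially without edges. An edge $\{x,x'\}$ is labeled with $\gamma(x)\oplus\gamma(x')$. Let $\xi\approx\xi'$ if the two cells lie in the same tree and $h(\xi)=h(\xi')$. The labeled forest determines $\approx$.

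To *probe* a word means to compare $K_\approx$ and $K_\gamma$ on it. The probe is a *hit* if they differ. In that case, the word is $w((x,z),(x',z'))$, the cells $x,x'$ lie in different trees, and
$$\gamma(x)\oplus\gamma(x')=(z\oplus z')0^{g-r}.\tag{1}$$
The strategy then adds the corresponding edge.

A membership query is probed and answered truthfully. Now let $\mathcal H$ be a hypothesis, and suppose that there have been fewer than $S=\lceil T/2\rceil$ hits. There are more than $T/2$ trees, each contributing at least $2^r$ classes of $\approx$. By Lemma 7, $K_\approx$ has more than $NP/2$ prime residuals, so $L(\mathcal H)\ne K_\approx$. The strategy probes the length-lexicographically first word on which these two languages differ. If this probe is not a hit, the word is a counterexample and is returned. Otherwise the strategy repeats the step with the new forest.

Each query causes at most one probe that is not a hit. So the learner is defeated unless $S$ hits occur among the first $B+S$ probes. Fix the coins of the learner and the positions of the first $S$ hits. By induction, these data determine all probes, answers, and forests up to the $S$-th hit, without reference to $\gamma$. They thus determine $S$ equations (1) whose edges form a forest. A uniformly random $\gamma$ satisfies these equations with probability $G^{-S}$. The strategy therefore fails with probability at most
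$$\binom{B+S}{S}G^{-S}\le\Bigl(\frac{e(B+S)}{SG}\Bigr)^S\le\Bigl(\frac e6\Bigr)^S<\frac12.\qquad\square$$

**Theorem 3.** *For every $D\ge1$ there are $c,C>0$ such that the following holds if $C\log n\le k$ and $|\Sigma|k^2\le n$. No learner meets, on $\mathcal L(k,n)$, a budget of $c|\Sigma|k^2n/\log n$ queries with RFSA of at most $Dn$ states as hypotheses.*

*Proof:* Let $\eta>0$ be a small absolute constant, let $P=\lceil4D/\eta\rceil$, and let $C$ be large in terms of both. Choose $\alpha,\beta,r,g$, in this order, maximal with
$$2^\alpha\le\eta k,\qquad2^\beta\le\eta k/\log n,\qquad N=T2^r\le\eta n,\qquad G=2^g\le\eta n/P.$$
This is possible because $T\le\eta^2n/\log n$, and because a large $C$ forces $k$ and $n$ to be large. For the same reason, $G\ge12$ and $T\ge2P$. The latter gives $2^r\le\eta n/(2P)<G$, so $r\le g$.

By Lemma 8, $K_\gamma$ has an NFA with $\kappa=O(\eta k+P\log n)$ states and spread $O(\eta n+\kappa)$. Moreover,
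$$\frac{NP}2>\frac{\eta nP}4\ge Dn\qquad\text{and}\qquad GT\ge\frac{\eta^3|\Sigma|k^2n}{8P\log n}.$$
So Lemma 9 applies for small $c$. In Lemma 5 we have $\lambda=O(\log n)$, and the resulting class is contained in $\mathcal L(k,n)$ by the choice of $\eta$ and $C$. □

### 4.4 Arbitrary NFA as Hypotheses

The intermediate hypotheses of NL\* need not be RFSA. For polylogarithmic $k$, this freedom saves at most a polylogarithmic factor in the following range.

**Theorem 4.** *For every $D\ge1$ there are $c,C>0$ such that the following holds if $n\ge C$ and $k\ge C\log^4n$. No learner meets, on $\mathcal L(k,n)$, a budget of $cn/\log^3n$ queries with NFA of at most $n^D$ states as hypotheses.*

*Proof:* Let $\eta>0$ be small in terms of $D$, and let $g$ be maximal with $2^g\le\eta n/\log^3n$. Put $\ell=(2g+1)\lceil D\log n\rceil+1$ and $\Lambda=2g\ell=O(D\log^3n)$. Let
$$K_0=\Sigma^*\setminus\{(xy)^g\mid x,y\in\{0,1\}^\ell,\ x\ne y\}.$$
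Take an NFA for $K_0$ with $H$ states. For each $x$, record the states at the $2g+1$ block boundaries of an accepting run on $x^{2g}$. If two words $x\ne y$ had the same record, the runs could be spliced to accept $(xy)^g$. So $H^{2g+1}\ge2^\ell$, and $H>n^D$. A strategy can thus answer all queries according to $K_0$ without ever saying *yes*.

The words $(xy)^g$, including those with $x=y$, form a subspace $Z$ of $\mathbb F_2^\Lambda$. Choose independent uniformly random linear forms $\varphi_1,\dots,\varphi_g$ that vanish on $Z$, and $\psi_1,\dots,\psi_g$ on $\mathbb F_2^\ell$. Let $K$ consist of

- all words outside $\{0,1\}^\Lambda$,
- all $w\in\{0,1\}^\Lambda$ with $\varphi_j(w)=1$ for some $j$, and
- all words $x_1y_1\cdots x_gy_g$, with blocks in $\{0,1\}^\ell$, such that $\psi_i(x_i\oplus y_i)=0$ for all $i$.

A word of $\{0,1\}^\Lambda\setminus Z$ is missing from $K$ with probability at most $2^{-g}$. A word $x^{2g}$ is always in $K$, and a word $(xy)^g$ with $x\ne y$ is in $K$ with probability $2^{-g}$. The run is independent of $K$. So, with probability at least $1/2$, the first $2^{g-1}$ answers are correct for $K$.

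The language $K$ is accepted by a disjoint union of $g+2$ DFA with $O(\Lambda)$ states each, so $\kappa=O(D\log^4n)$. A residual of $K$ other than $\Sigma^*$ is determined by the position, the $g$ partial sums of the $\varphi_j$, and one of three states of the last test. The spread is thus $O(\Lambda2^g+\kappa)=O(D\eta n+\kappa)$. Lemma 5 finishes the proof. □

## 5 Running Time

We first replace the vote of all candidates by the vote of a random sample, as Bshouty et al. [8] do for circuits. We use the result of Bellare et al. [6]: given an NP oracle, a uniformly distributed witness of any satisfiable instance of an NP relation can be generated in expected polynomial time.

**Theorem 5.** *Under the assumptions of Theorem 1, a variant of MajL\* with a SAT oracle achieves the following with probability at least $0.98$. It returns $\mathcal R(L)$ in time polynomial in $|\Sigma|$, $n$, and $m$, after $O(E+\log m)$ equivalence and $O(nE)$ membership queries. Its hypotheses are NFA with fewer than $2n$ states.*

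*Proof:* We represent $V$ by $s$ and the answers received since $s$ last changed. With the oracle, we can test $V$ for emptiness and sample from it. We maintain a length bound $\ell$, initially $2$, and make three changes.

*Committees.* Each evaluation of line 5 draws a fresh *committee* of independent uniform samples from $V$. Lines 5 and 6 refer to this committee and only to words of length at most $2\ell$, so the oracle can carry them out. In line 7, $M$ is the majority of the last committee.

The $i$-th committee has size $\Theta(\theta(\ell\log(2|\Sigma|)+i))$. By the Chernoff and union bounds, the following holds except with probability $2^{-i}/200$. For every word of length at most $2\ell$, a verdict with share above $2/\theta$ in $V$ has share above $1/\theta$ in the committee, and a verdict with share below $1/(2\theta)$ in $V$ does not.

So line 6 leaves $V$ nonempty and removes at least a fraction $1/(2\theta)$ of it. Likewise, a word of length at most $2\ell$ that $M$ misclassifies leaves at most a fraction $2/\theta$. The proof of Lemma 3 tolerates these factors of two.

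*Bounded suffixes.* Line 8 and the pair tests distinguish words only by suffixes of length at most $\ell$, which the oracle finds. Line 13 submits the DFA with states $U$, initial state $\epsilon$, and final states $U\cap M$. The $a$-successor of $u$ is the member of $U$ that is not distinguished from $ua$.

Let $u_0,\dots,u_j$ be the run of this DFA on $a_1\cdots a_j$, where $j\le\ell$. Membership of $u_ia_{i+1}\cdots a_j$ in $M$ does not depend on $i$. So the DFA agrees with $M$ on all words of length at most $\ell$.

*Restarts.* If $|U|=\ell$ when the loop in line 10 ends without a refutation, or if a counterexample is longer than $\ell$, we double $\ell$ and restart the round with the same $t$. As $U$ is prefix-closed, all tested words have length at most $2\ell$. The proof of Lemma 4 is unchanged, and in its event $\ell\le\max\{4n,2m\}$. At most $\log m$ equivalence queries cause a restart.

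With probability at least $0.99$, we thus obtain a DFA for $L$ within the stated query bounds, using polynomially many samples and oracle calls. By Markov's inequality, a suitable polynomial bound on the sampling time adds at most $0.01$ to the failure probability.

It remains to find $\mathcal R(L)$. Inclusions between residuals can be computed from the DFA in polynomial time. Call a residual *$j$-prime* if it contains a word of length at most $j$ that lies in no strictly smaller residual. Such residuals are prime, and the oracle identifies them. Let $\mathcal H_j$ be the restriction of $\mathcal R(L)$ to these states, so that $L(\mathcal H_j)\subseteq L$.

We claim that, for each residual $R$ and each $v\in R$ with $|v|\le j$, some state $R'\subseteq R$ of $\mathcal H_j$ accepts $v$. Choose $R'\subseteq R$ minimal among the residuals containing $v$. Then $R'$ is $j$-prime. It is final if $v=\epsilon$. If $v=av'$, we apply induction to $a^{-1}R'$ and $v'$, which yields an $a$-successor of $R'$ that accepts $v'$.

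Every counterexample to $\mathcal H_j$ is therefore longer than $j$. Submitting $\mathcal H_1,\mathcal H_2,\mathcal H_4,\dots$ yields *yes* after $O(\log m)$ queries. At that point, every $u^{-1}L$ is the union of the residuals that $\mathcal H_j$ reaches on $u$. So all prime residuals are present, and $\mathcal H_j=\mathcal R(L)$. □

For the converse, we assume that there are pseudorandom functions $F:\{0,1\}^\mu\to\{0,1\}$ with branching programs of size polynomial in $\mu$. Pseudorandomness means that no polynomial-time oracle algorithm distinguishes $F$, under a random key, from a uniformly random function with non-negligible advantage. Naor and Reingold [18] construct such functions, even in $\mathrm{TC}^0$, under the decisional Diffie–Hellman assumption.

The proof adapts two known ideas. Angluin and Kharitonov [4] neutralize membership queries by unforgeable tags, and Pitt and Warmuth [19] let automata simulate programs by repeating the input.

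**Theorem 6.** *Under this assumption, let $\delta>0$, and consider a learner over $\{0,1\}$ that submits NFA and whose running time is at all times polynomial in $n$ and the longest counterexample so far. For infinitely many $n$, it does not meet a budget of $n^{1-\delta}$ equivalence queries on $\mathcal L(n^\delta,n)$.*

*Proof:* Let $W$ bound the size of the programs, and let $\ell=\lceil A\log\mu\rceil$ for a constant $A$ chosen below. In the setting of Lemma 6, take $X=\{x^W\mid x\in\{0,1\}^\ell\}$, $T=2^\ell$, and $g=\mu$. Define $\gamma(x^W)_j=F(x,j)$, where the pair is encoded in $\mu$ bits.

The language $K$ is accepted by a disjoint union of DFA. One checks for a wrong length. Others each check one position for a mismatch between consecutive copies of $x$. For each $j$, one runs the program for $F(\cdot,j)$, making one step per copy, and accepts if the $j$-th bit of the tag is wrong. For large $\mu$, this NFA has at most $\mu^{A_0}$ states and spread at most $T\mu^{A_0}$, where $A_0\ge1$ does not depend on $A$.

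Put $k=\mu^{A_0+1}$ and $n=Tk$. Choose $A$ so that $k\le n^{\delta/2}$. Then $T/8\ge n^{1-\delta}$ for large $\mu$.

The counterexamples of the strategy in Lemma 6 have length polynomial in $\mu$. We add the learner's resulting time bound to the budget, so that $B$ is polynomial in $\mu$. With oracle access to $F$, we can run the strategy against the learner and check in polynomial time whether it defeats the learner. For a uniformly random function, it does so with probability at least $3/4$. For pseudorandom $F$ and large $\mu$, the probability is therefore at least $1/2$. By Lemma 5, with $\lambda=O(\log\mu)$, the learner does not meet the budget on $\mathcal L(k,n)\subseteq\mathcal L(n^\delta,n)$. □

## 6 Conclusion

The succinctness of RFSA reduces the worst-case number of queries needed to learn them. For $C\log n\le k\le\sqrt{n/|\Sigma|}$, known $n$, and RFSA hypotheses of size $O(n)$, the query complexity is $\Theta(|\Sigma|k^2n/\log n)$. Of these queries, $\Theta(|\Sigma|k^2/\log n)$ have to be equivalence queries.

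Two questions remain open. We do not know whether the factor $k^2$ in Theorem 3 persists for arbitrary NFA hypotheses. Nor do we know whether a polynomial-time learner, allowed $O(n)$ equivalence queries, can learn succinct languages with substantially fewer than $n^2$ membership queries.

## References

1. D. Angluin. A note on the number of queries needed to identify regular languages. *Inf. Control*, 51(1):76–87, 1981.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
3. D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
4. D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.
5. J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12(4):337–358, 1994.
6. M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Inf. Comput.*, 163(2):510–526, 2000.
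7. B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. Research Report LSV-08-28, 2008. Also in *IJCAI*, 2009.
8. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52(3):421–433, 1996.
9. H. Chase and J. Freitag. Bounds in query learning. In *COLT*, 2020. arXiv:1904.10122.
10. K. Chubachi, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for residual symbolic finite automata. arXiv:1902.07417, 2019.
11. F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. *Fundamenta Informaticae*, 51(4):339–368, 2002.
12. T. Ferreira, K. Batz, and A. Silva. SMT-based active learning of weighted automata. arXiv:2605.07758, 2026.
13. H. Gruber and M. Holzer. On the average state and transition complexity of finite languages. *Theoretical Comput. Sci.*, 387(2):155–166, 2007.
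14. T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, pages 108–117, 1995.
15. A. Kasprzik. Learning residual finite-state automata using observation tables. arXiv:1008.1663, 2010.
16. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5):840–862, 1996.
17. J. Moerman and M. Sammartino. Residuality and learning for nondeterministic nominal automata. arXiv:1910.11666, 2019.
18. M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51(2):231–262, 2004.
19. L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. Syst. Sci.*, 41(3):430–467, 1990.
20. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2):299–347, 1993.
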